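# A Polynomial-Time Approximation Scheme for Chance Constrained Decentralized Control in Probability Measure Space at Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Ito solve chance-constrained linear programs in probability measure space by sampling candidate decisions, and they leave the curse of dimensionality open. We study the control problem behind their formulation, and we let a decision be an entire output feedback policy for any number of decentralized controllers. The plant is an arbitrary measurable causal system, known only through a simulator, with Gaussian noise in its actuators and sensors. We prove that, at bounded total signal-to-noise ratio and for a fixed accuracy and feasibility margin, a feasible and globally near-optimal policy can be computed in time polynomial in the dimensions, the number of time steps and the number of controllers. The degree of the polynomial is an absolute constant. The remaining factor is doubly exponential in the signal-to-noise ratio. Under the exponential time hypothesis, this is unavoidable already for two controllers.

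## 1 Introduction

Let a plant be operated by controllers $a=1,\dots,A$ at times $t=1,\dots,T$. At time $t$, controller $a$ chooses a vector $u_t^a\in U_t^a$ and then receives a measurement vector $y_t^a$. An omitted index means stacking, so $u_t=(u_t^a)_a$, $u^a=(u^a_t)_t$, and $u\in U:=\prod_{t,a}U_t^a$. The plant obeys
$$
z_t=u_t+w_t,\qquad y_t=s_t(\theta,z_1,\dots,z_t)+v_t. \tag{1}
$$
Here $w$ and $v$ are standard Gaussian vectors. The random element $\theta$ has an arbitrary law and collects the initial state, the uncertain parameters and all other disturbances. The components of $\delta=(\theta,w,v)$ are independent. Put $n:=\dim u+\dim y\ge AT$, and let $|\cdot|$ be the Euclidean norm.

A *policy* $x$ is a family of Borel maps $u_t^a=x_t^a(y_1^a,\dots,y_{t-1}^a)\in U_t^a$. Thus each controller sees only its own past measurements. We write $u=x(y)$ and denote the set of policies by $\mathcal X$. The safety probability and the cost of a policy are
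$$
F(x):=\mathbb P\{h(\theta,z)\le0\},\qquad J(x):=\mathbb E\{\ell(\theta,z)+c(u)\}.
$$
Let $M(\mathcal X)$ be the set of finitely supported probability measures on $\mathcal X$. More general measures give no further pairs of cost and safety probability. For $\alpha\in(0,1)$, the problem is
$$
\bar{\mathcal J}_\alpha:=\inf_{\mu\in M(\mathcal X)}\int J\,\mathsf d\mu\qquad\text{s.t.}\qquad\int F\,\mathsf d\mu\ge1-\alpha. \tag{$P_\alpha$}
$$
A feasible $\mu$ with cost at most $\bar{\mathcal J}_\alpha+\varepsilon$ is called an *$\varepsilon$-solution*.

**Assumption 1.** The following hold for a known $R\ge1$.

- a. The functions $s,h,\ell$ are measurable, and $0\le\ell\le1$.
- b. Each $U_t^a$ is nonempty, compact and convex. The control cost is $c(u)=\sum_{t,a}c_t^a(u_t^a)\le1$, with $c_t^a$ continuous, convex and nonnegative.
- c. There are known weights $\kappa_t^a$ with $\sum_{t,a}\kappa_t^a\le R^2$ such that $|u_t^a|^2\le\kappa_t^a$ and $c_t^a(u_t^a)\le\kappa_t^a$ on $U_t^a$.
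- d. $|s(\theta,z)|\le R$ for all $\theta,z$.

**Assumption 2.** For a known $\sigma\in(0,\alpha]$, some policy $x^\circ$ satisfies $F(x^\circ)\ge1-\alpha+\sigma$. The policy itself need not be known.

The number $R^2$ bounds the total control energy and the total sensor energy in units of the noise variance. We call it the signal-to-noise ratio. No continuity, stability, observability or convexity is required of $s,h,\ell$. The internal state of the plant may have any dimension.

### 1.1 Motivation

Shen and Ito [20] study $P_\alpha$ in order to obtain optimal stochastic policies under a joint chance constraint. Their decisions are open-loop input sequences. They draw $S$ candidates uniformly, evaluate them on $N$ scenarios, and solve a linear program for the weights. A problem with 20 decision variables already takes them about five million candidates, and they ask for a way to generate a small set of good candidates.

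Feedback makes this question much harder. A candidate is then a function of the measurement history. With several controllers, one of them can also signal to another through the plant. We show that good candidates can nevertheless be found, and that the superpolynomial part of the work depends only on the signal-to-noise ratio and the required accuracy.

### 1.2 Related Works

With one chance constraint, it is enough to mix two policies [12]. The difficulty is to find them. Dynamic programming on a grid gives guarantees for fully observed systems, at a cost exponential in the state dimension [19]. Finite partially observed problems are PSPACE-hard [14]. Decentralized problems are NP-hard with two stages [13] and NEXP-hard in general [3].

Known methods that avoid exponential growth use additional structure. Random grids [17] assume full observation, finitely many actions and regular transition densities. Sparse sampling [11] is exponential in the horizon. Path integral control [10] needs full observation and a quadratic cost matched to the noise. Quasipolynomial planning is possible for finite partially observed models that are observable [8] or decodable [7].

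For continuous models with partial or decentralized information, the closest results prove that finite or discrete-time models are near-optimal [18, 15, 5]. To our knowledge, no earlier algorithm for nonlinear plants of the form (1) is polynomial in both the dimensions and the number of time steps, even with one controller.

Several of our tools are known. The change of measure in Lemma 1 is the static reduction of Witsenhausen [21], whose continuous-time form is used in [15]. Dimension reduction by a second-moment matrix of gradients appears in active subspaces [4] and, for Gaussian-smoothed black boxes, in [6]. Those works concern a fixed function of a vector and involve no feedback. We also use random Fourier features [16] and enumeration over a low-rank factorization, as in [1].

### 1.3 Overview of Proposed Method and Contributions

The main new tool is Lemma 2. It shows that closed-loop performance is Lipschitz in a weak seminorm on policies. The seminorm is built from one family of random vectors, which does not depend on the policy and has total second moment at most $3e^{2R^2}$. Its proof uses causality in an essential way.

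The lemma implies that a bounded number of decision rounds, feedback controllers and actions is enough. We then approximate the coupling among the controllers by a short sum of products. This lets us generate candidates by dynamic programming for one controller at a time. The linear program of [20] is the last step.

Section 2 states the results and Section 3 proves them. Section 4 shows how standard models fit (1), and Section 5 lists what remains open.

## 2 Main Results

Throughout, $C$ denotes absolute constants that may change from line to line.

### 2.1 Policies with Few Decision Rounds

Partition $\{1,\dots,T\}$ into consecutive blocks $b=1,\dots,K$. A subscript $b$ selects the coordinates in block $b$, and $y_{<b}$ denotes the measurements before that block. The partition has *mesh* $\rho$ if every block containing more than one time has total weight $\sum_{t\in b}\sum_a\kappa_t^a\le\rho$. In the greedy partition, any two adjacent blocks have total weight above $\rho$. Hence mesh $\rho$ is possible with $K\le2R^2/\rho+1$.

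For a policy $x$, define
$$
\bar x_b(y):=\mathbb E\,x_b(y_{<b},y_b'),
$$
where $y_b'$ is standard Gaussian. By convexity, $\bar x$ is a policy. It consults the measurements only between blocks, and its definition does not involve the plant.

**Theorem 1.** *Suppose that Assumption 1 holds and the mesh is $\rho$. Then every policy $x$ satisfies*
$$
|F(\bar x)-F(x)|\le Ce^{4R^2}\sqrt\rho,\qquad J(\bar x)\le J(x)+Ce^{4R^2}\sqrt\rho .
$$

Section 3.1 contains the proof.

### 2.2 Sample-based Approximation with Few Candidates

A *simulation* evaluates $s,h,\ell$ at a previously drawn $\theta$ and a chosen $z$. We work with real numbers and count each of the following as one operation:

- an arithmetic operation, a comparison, or a value of an elementary function or of the normal distribution function;
- a draw of $\theta$ or of a Gaussian variable, or a simulation;
- a symmetric eigendecomposition of order at most $n$;
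- a convex program that minimizes a sum of the $c_t^a$ over a product of the $U_t^a$ under linear inequalities.

Given policies $\mathcal C_S=\{x^{(1)},\dots,x^{(S)}\}$ and a set $\mathcal D_N$ of $N$ independent copies of $\delta$, let $\hat J$ and $\hat F$ be the closed-loop sample averages. The linear program of [20], with a margin $\eta$, is
$$
\min_{\mu\ge0,\ \sum_i\mu(i)=1}\ \sum_{i=1}^S\mu(i)\hat J(x^{(i)})\qquad\text{s.t.}\qquad\sum_{i=1}^S\mu(i)\hat F(x^{(i)})\ge1-\alpha+\eta. \tag{2}
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\varepsilon,\beta\in(0,1)$ and $\eta=\sigma\varepsilon/10$. A randomized algorithm constructs $\mathcal C_S$ and $\mathcal D_N$ with*
$$
S\le C\eta^{-1}\ln(2/\beta),\qquad N=\lceil2\eta^{-2}\ln(8S/\beta)\rceil,
$$
*such that, with probability at least $1-\beta$, problem (2) is feasible and each of its optimal solutions is an $\varepsilon$-solution of $P_\alpha$. The algorithm returns such a solution supported on at most two policies. It uses at most*
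$$
\Big(\frac{n\,e^{R^2}}{\sigma\varepsilon}\Big)^{C}\ln^2\frac2\beta\quad\text{simulations and}\quad n^C\exp\Big\{\Big(\frac{e^{R^2}}{\sigma\varepsilon}\Big)^{C}\Big\}\ln^2\frac2\beta\quad\text{operations.}
$$

Section 3.2 contains the proof.

**Remark 1.** The benchmark $\bar{\mathcal J}_\alpha$ ranges over all Borel policies. In a returned policy, each controller computes at most $(e^{R^2}/(\sigma\varepsilon))^C$ linear functionals of its measurements, rounds them, and reads its inputs from a table.

**Remark 2.** For $h\equiv0$, the candidate with the least $\hat J$ solves (2). So Theorem 2 also gives deterministic $\varepsilon$-optimal policies for unconstrained partially observed and decentralized control.

### 2.3 Lower Bounds

The randomized exponential time hypothesis (ETH, see [9]) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $k$ variables in time $O(2^{c_0k})$. Parts (b) and (c) below concern randomized Turing machines that receive an explicit description of the plant. The time bound includes the evaluation of the returned policies.

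**Theorem 3.** *There are absolute constants $c_1,\varepsilon_0>0$ such that the following hold for algorithms that return an $\varepsilon$-solution with probability at least $2/3$, even when $\alpha=\sigma=1/2$.*

- *(a) For $\varepsilon=1/4$ and large $R$, at least $e^{c_1R^2}$ simulations are needed if the plant is accessible only by simulation.*
- *(b) Under ETH, time $n^{O(1)}\exp(e^{c_1R^2})$ is impossible for $A=T=2$ and $\varepsilon=\varepsilon_0$.*
- *(c) Under ETH, time $n^{O(1)}\exp(\varepsilon^{-c_1})$ is impossible for $A=T=R=1$.*

These bounds have the same form as those of Theorem 2, in $R$ and in $\varepsilon$ separately. Section 3.3 contains the proof.

## 3 Proofs of Main Results

Unless stated otherwise, expectations now refer to the *reference law*. Under it, $\theta,z,y$ are independent, and $z,y$ are standard Gaussian.

### 3.1 Proof of Theorem 1

Let $L(m,z):=\exp(m\cdot z-|m|^2/2)$. Its Gaussian $L^p$ norm in $z$ is $\exp((p-1)|m|^2/2)$. Put $f_0=\mathbf 1\{h\le0\}$, $f_1=\ell$ and $f_2=1$, and define
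$$
g(\theta,z;u,y):=\ln L(u,z)+\ln L(s(\theta,z),y),\qquad G_j(u,y):=\mathbb E_{\theta,z}\{f_je^{g}\}.
$$

**Lemma 1.** *For every policy $x$, with $u=x(y)$ inside the expectations,*
$$
F(x)=\mathbb E\,G_0(u,y),\qquad J(x)=\mathbb E\{G_1(u,y)+c(u)G_2(u,y)\},\qquad\mathbb E\,e^{2g}\le e^{2R^2}.
$$

*Proof (Lemma 1).* Multiply the conditional densities in (1) in temporal order. This shows that $e^g$ is the density of the closed-loop law with respect to the reference law, which gives the two identities. Next,
$$
e^{2g}\le e^{2R^2}L(2x(y),z)L(2s,y).
$$
The last product is the density of the closed loop with $x$ and $s$ doubled, so its mean is one. ∎

We now construct the seminorm. Write $z=(\xi+\zeta)/\sqrt2$ with independent standard Gaussian vectors $\xi,\zeta$. Put $\omega=(\theta,\xi,\zeta)$, and let $\mathcal G_t$ be generated by $\theta,\xi,\zeta_1,\dots,\zeta_t$. Then $s_t$ is $\mathcal G_t$-measurable.

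For a multi-index $k$ on the coordinates of $y$, let $|k|$ be its total degree. Let $\tau(k)$ be the first time at which $k$ has a nonzero entry, with $\tau(0)=T$. Define
$$
\varphi_{j,k}:=\frac{2^{|k|/2}f_j\,s^k}{\sqrt{k!}},\qquad r_t^{j,k}:=\mathbf 1\{t\le\tau(k)\}\,\mathbb E\{\varphi_{j,k}\zeta_t\mid\mathcal G_{t-1}\},\qquad Q:=\sum_{j,k}\mathbb E\,r^{j,k}(r^{j,k})^\top .
$$
The variable $X=\sum_tr_t^{j,k}\cdot\zeta_t$ satisfies $\mathbb EX^2=\mathbb E\{\varphi_{j,k}X\}=\mathbb E|r^{j,k}|^2$. By Cauchy–Schwarz, $\mathbb E|r^{j,k}|^2\le\mathbb E\varphi_{j,k}^2$. Since $\sum_k\varphi_{j,k}^2=f_j^2e^{2|s|^2}$, we obtain
$$
\operatorname{tr}Q\le3e^{2R^2}. \tag{3}
$$
For a difference $d=x-x'$ of two policies and a vector $r$, put
$$
D_t(r):=\sum_{i\le t}d_i(y)\cdot r_i,\qquad D^*(r):=\max_t|D_t(r)|,\qquad\|d\|_*^2:=\sum_{j,k}\mathbb E_\omega\|D^*(r^{j,k}(\omega))\|_{L^4(y)}^2 .
$$

**Lemma 2.** *For any policies $x,x'$ and $j=0,1,2$,*
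$$
\mathbb E\,|G_j(x(y),y)-G_j(x'(y),y)|\le3e^{3R^2}\|x-x'\|_* . \tag{4}
$$
*If also $c(x'(y))\le c(x(y))+Y(y)$, then*
$$
\max\{|F(x')-F(x)|,\ J(x')-J(x)\}\le6e^{3R^2}\|x-x'\|_*+e^{R^2}\|Y\|_2 . \tag{5}
$$

*Proof (Lemma 2).* Fix $j$ and omit it from the notation.

*Step 1: removing the base point.* Let $q(\xi,y):=\mathbb E\{fL(s,y)\zeta\mid\xi,y\}$. The number $G(u,y)$ is the mean of $fL(s,y)$ when $z$ is shifted by $u$. Differentiate this shift through the density of $\zeta$, and then absorb the shift in $\xi$. This gives
$$
\nabla_uG(u,y)=\sqrt2\;\mathbb E_\xi\{L(\sqrt2u,\xi)\,q(\xi,y)\}.
$$
For every $u\in U$, Cauchy–Schwarz yields $|d\cdot\nabla_uG(u,y)|\le\sqrt2e^{R^2}\|d\cdot q\|_{L^2(\xi)}$. Integrating along the segment from $x'(y)$ to $x(y)$, we get
$$
\mathbb E\,|G(x(y),y)-G(x'(y),y)|\le\sqrt2\,e^{R^2}\|d\cdot q\|_{L^2(\xi,y)}. \tag{6}
$$

*Step 2: expanding in the future measurements.* Let $\Lambda_t:=\prod_{i\le t}L(s_i,y_i)$, with $\Lambda_0=1$, and let $H_k$ be the orthonormal Hermite polynomials. For each $t$,
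$$
L(s,y)=\Lambda_{t-1}\sum_{k:\ \tau(k)\ge t}\frac{s^k}{\sqrt{k!}}H_k(y).
$$
Since $|s|\le R$, the series converges in $L^2(\omega,y)$, also after multiplication by $f\zeta_t$. Insert it in $q_t$. For fixed $y$, the factor $\Lambda_{t-1}$ is $\mathcal G_{t-1}$-measurable. Therefore
$$
d\cdot q=\sum_k2^{-|k|/2}H_kZ_k,\qquad Z_k:=\mathbb E\{W_k\mid\xi,y\},\qquad W_k:=\sum_t\Lambda_{t-1}\,d_t\cdot r_t^k .
$$
By causality of $d$, the variable $Z_k$ depends on $y$ only through times before $\tau(k)$. In particular, $\|H_kZ_k\|_2=\|Z_k\|_2\le\|W_k\|_2$.

We claim that the terms $H_kZ_k$ of equal degree are orthogonal. Let $k\ne k'$ with $|k|=|k'|$, and let $i$ be the last time at which they differ. Their parts up to time $i$ have the same degree, and this degree is positive. So $\tau(k),\tau(k')\le i$, and neither $Z_k$ nor $Z_{k'}$ depends on $y_i$. Integrating $H_kZ_kH_{k'}Z_{k'}$ over $y_i$ gives zero, as claimed. It follows that
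$$
\|d\cdot q\|_2\le\sum_{m\ge0}2^{-m/2}\Big(\sum_{|k|=m}\|W_k\|_2^2\Big)^{1/2}\le\sqrt2\,\Big(\sum_k\|W_k\|_2^2\Big)^{1/2}. \tag{7}
$$

*Step 3: summation by parts.* Fix $\omega$ and $k$, and write $D_t=D_t(r^k)$. Then
$$
W_k=\Lambda_TD_T-\sum_tD_t(\Lambda_t-\Lambda_{t-1}).
$$
As a function of $y$, the process $\Lambda$ is a martingale with $\|\Lambda_t\|_4\le e^{3R^2/2}$, and $D_t$ depends only on $y_1,\dots,y_{t-1}$. Hence the second moment of the sum is
$$
\sum_t\mathbb E_y\{D_t^2\Lambda_{t-1}^2\}(e^{|s_t|^2}-1)\le e^{3R^2}(e^{R^2}-1)\|D^*\|_4^2 .
$$
Also $\|\Lambda_TD_T\|_2^2\le e^{3R^2}\|D^*\|_4^2$. Thus $\mathbb E_yW_k^2\le2e^{4R^2}\|D^*\|_4^2$. Together with (6) and (7), this proves (4).

Finally, abbreviate $G_j(x(y),y)$ by $G_j$ and $c(x(y))$ by $c$, and use primes for $x'$. Lemma 1 gives
$$
J(x')-J(x)=\mathbb E\{G_1'-G_1\}+\mathbb E\{c'(G_2'-G_2)\}+\mathbb E\{(c'-c)G_2\}.
$$
Since $0\le c'\le1$, $G_2\ge0$ and $\|G_2\|_2\le e^{R^2}$, inequality (5) follows from (4). ∎

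*Proof (Theorem 1).* Let $t_b$ be the last time of block $b$. Any difference of policies has $|d_b|\le2\sqrt\rho$ on blocks containing more than one time. So
$$
D^*(r)\le\max_b|D_{t_b}(r)|+2\sqrt\rho\,|r|. \tag{8}
$$
Take $d=x-\bar x$ and fix $r$. The variables $d_b\cdot r_b$ are martingale differences. They vanish on blocks with a single time and are bounded by $2\sqrt\rho\,|r_b|$ on the others. The maximal Azuma–Hoeffding inequality and (8) give $\|D^*(r)\|_4\le C\sqrt\rho\,|r|$. By (3), $\|d\|_*\le Ce^{R^2}\sqrt\rho$.

Let $c_b$ be the control cost of block $b$. By Jensen's inequality, (5) applies with
$$
Y=\sum_b\big(\mathbb E\{c_b(x_b)\mid y_{<b}\}-c_b(x_b)\big).
$$
These terms are also martingale differences. They vanish on blocks with a single time, and each is bounded by the weight of its block. Hence $\|Y\|_2^2\le\rho R^2$, and (5) proves the theorem. ∎

### 3.2 Proof of Theorem 2

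The construction has three stages.

- A. Estimate $Q$, and use it to reduce to few controllers and few actions (Lemmas 3 and 4).
- B. Replace $J$ and $F$ by short sums of products over the controllers (Lemma 5).
- C. Generate candidates for each controller separately and combine them (Theorem 4).

Until the final proof, $\eta\in(0,1)$ is arbitrary. The symbol $\Gamma$ denotes any quantity bounded by $(e^{R^2}/\eta)^C$.

**Lemma 3.** *With $n^Ce^{CR^2}$ operations, one can compute a symmetric matrix $\hat Q$ such that, with probability at least $0.9$,*
$$
Q\preceq\hat Q,\qquad\operatorname{tr}\hat Q\le\Theta:=4e^{2R^2}. \tag{9}
$$

*Proof (Lemma 3).* Fix times $t,t'$. Obtain $\omega'$ from $\omega$ by redrawing $\zeta_i$ for $i\ge t$. Obtain $\omega''$ from $\omega$ by independently redrawing $\zeta_i$ for $i\ge t'$. Given $\omega$, these copies are independent, and
$$
\mathbb E\{\varphi_{j,k}(\omega')\zeta_t'\mid\omega\}=\mathbb E\{\varphi_{j,k}\zeta_t\mid\mathcal G_{t-1}\}.
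$$
The same holds for $\omega''$ and $t'$. Summing the exponential series in $k$ gives the $(t,t')$ block of $Q$:
$$
Q_{tt'}=\mathbb E\Big\{\sum_jf_j'f_j''\,\exp\Big(2\sum_{i\ge\max(t,t')}s_i'\cdot s_i''\Big)\,\zeta_t'(\zeta_{t'}'')^\top\Big\}.
$$
One sample of the integrand costs two simulations, and each entry has second moment at most $9e^{4R^2}$. Average $\lceil90n^4e^{4R^2}\rceil$ samples for each pair $(t,t')$ and symmetrize. By Markov's inequality, the Frobenius error is at most $1/n$ with probability at least $0.9$. Adding $1/n$ times the identity then gives (9), by (3). ∎

The algorithm stops without output if $\hat Q$ is not positive semidefinite or its trace exceeds $\Theta$. The operation counts below therefore hold on every run.

Take the greedy partition of mesh $\rho=\eta^2/(C_1e^{8R^2})$, where $C_1$ is a large absolute constant. Call controller $a$ *light* if $\sum_t\kappa_t^a\le\rho/K$. Merge all light controllers into one controller, numbered $0$. From now on, $a$ ranges over the resulting $A'\le KR^2/\rho+1$ controllers. Both $K$ and $A'$ are at most $\Gamma$.

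Given finite sets $V_b^a\subset U_b^a$, put $V=\prod_{a,b}V_b^a$. A *block policy* is a policy in which $x_b^a$ takes values in $V_b^a$ and depends only on $y_{<b}^a$, and in which $x^0$ is constant.

**Lemma 4.** *Suppose that (9) holds. With $n^Ce^\Gamma$ operations, one can compute sets $V_b^a$ with $\ln|V|\le\Gamma$ and the following property. For every policy $x$, some block policy $x'$ satisfies $J(x')\le J(x)+\eta$ and $F(x')\ge F(x)-\eta$.*

*Proof (Lemma 4).* Put $\rho'=\rho^2/(KA')^4$. Consider the principal submatrix of $\hat Q$ on the coordinates $(a,b)$. It has $m\le8R^2\Theta/\rho'$ eigenvalues above $\rho'/(8R^2)$. In the coordinates of their eigenvectors, $U_b^a$ projects into $[-R,R]^m$.

Cover this cube by closed cubes of diameter $\sqrt{\rho'/(2\Theta)}$. For each small cube that meets the projection, minimize $c_b^a$ over the points of $U_b^a$ that project into it. Let $V_b^a$ contain one minimizer per cube. Then $\ln|V|\le\Gamma$.

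Assign to each point of $U_b^a$ the minimizer of the first cube containing its projection. This map is Borel and does not increase the control cost. The difference $d_b^a$ between a point and its image, padded with zeros, satisfies
$$
(d_b^a)^\top Q\,d_b^a\le\Theta\cdot\frac{\rho'}{2\Theta}+\frac{\rho'}{8R^2}\cdot4R^2=\rho'. \tag{10}
$$

We modify $x$ in three steps. First, replace it by $\bar x$ and apply Theorem 1.

Second, replace the input of every light controller by its mean under the reference law. For this change and fixed $r$, each $D_t(r)$ is a sum of independent centered terms, one per light controller. Each term is bounded by $2\sqrt{\rho/K}$ times the norm of the corresponding part of $r$. Hoeffding's inequality gives $\|D_t(r)\|_4\le C\sqrt{\rho/K}\,|r|$. The maximum over the $K$ block ends costs at most a factor $K^{1/4}$. So (8) and (3) give $\|d\|_*\le Ce^{R^2}\sqrt\rho$. By Jensen's inequality, we may take for $Y$ the mean control cost of the light controllers minus their realized control cost. Independence gives $\|Y\|_2^2\le\rho R^2$.

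Third, replace each $x_b^a(y)$ by its image in $V_b^a$. Here $Y=0$. For a bounded variable, $\|\cdot\|_4^2\le\|\cdot\|_\infty\|\cdot\|_2$. Cauchy–Schwarz and (10) therefore give
$$
\sum_{j,k}\mathbb E_\omega\|d_b^a\cdot r^{j,k}\|_{L^4(y)}^2\le2R\,(\operatorname{tr}Q)^{1/2}\big(\mathbb E_y(d_b^a)^\top Qd_b^a\big)^{1/2}\le2R\sqrt{\Theta\rho'}.
$$
By (8) and the triangle inequality,
$$
\|d\|_*\le KA'\big(2R\sqrt{\Theta\rho'}\big)^{1/2}+2\sqrt{\rho\Theta}\le Ce^{R^2}\sqrt\rho .
$$

By (5), each step loses at most $Ce^{4R^2}\sqrt\rho$. This is at most $\eta/3$ when $C_1$ is large. ∎

The function $g$ splits over the controllers:
$$
g=\sum_ag^a,\qquad g^a=u^a\cdot z^a-|u^a|^2/2+s^a\cdot y^a-|s^a|^2/2.
$$
We next truncate $e^g$ in a way that keeps this structure. Put
$$
B=e^{2R^2}/\eta,\qquad N_0=\lceil200B^2\eta^{-2}\ln(6|V|)\rceil\le\Gamma .
$$
Draw independent triples $(\theta_p,z_p,\lambda_p)$ for $p=1,\dots,N_0$. Here $(\theta_p,z_p)$ has the reference law, and $\lambda_p$ is an independent standard Cauchy variable. A subscript $p$ will mean evaluation at $(\theta_p,z_p)$. Define
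$$
\tilde G_j(u,y):=\frac B{N_0}\sum_pf_{j,p}\cos\big(\lambda_p(g_p(u,y)-\ln B)\big).
$$

We also round the measurements. Let $\chi=\eta/(10BN_0R)$. Choose an odd step function $\mathsf{rd}$ with at most $C\chi^{-2}$ values and mean square error at most $\chi^2$ on a standard Gaussian variable. For each $(a,b)$, choose an orthonormal basis of the span of the $(a,b)$ parts of the $N_0$ vectors $s(\theta_p,z_p)$. Set
$$
\hat y_b^a:=\sum_{o}\mathsf{rd}(o\cdot y_b^a)\,o,
$$
where $o$ runs through that basis. The vectors $\hat y_b^a$ are independent with known laws, and $\hat y$ takes at most $e^\Gamma$ values. For a block policy, with $u=x(y)$, define
$$
\tilde F(x):=\mathbb E_y\tilde G_0(u,\hat y),\qquad\tilde J(x):=\mathbb E_y\{\tilde G_1(u,\hat y)+c(u)\tilde G_2(u,\hat y)\}.
$$

**Lemma 5.** *With probability at least $0.8$, all block policies satisfy $|\tilde F-F|\le3\eta$ and $|\tilde J-J|\le6\eta$.*

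*Proof (Lemma 5).* Let $\psi(t):=Be^{-|t-\ln B|}=B\,\mathbb E\cos(\lambda_1(t-\ln B))$, and put $G_j^\psi:=\mathbb E_{\theta,z}\{f_j\psi(g)\}$. We have $0\le e^t-\psi(t)\le e^{2t}/B$. By Lemma 1, every policy satisfies
$$
\mathbb E_y|G_j(x(y),y)-G_j^\psi(x(y),y)|\le\eta .
$$

For fixed $(u,y)$, the number $\tilde G_j$ is an average of independent terms in $[-B,B]$ with mean $G_j^\psi$. By Hoeffding's maximal inequality, for each $y$ the expectation of $\max_{j,\,u\in V}|\tilde G_j-G_j^\psi|$ is at most $B\sqrt{2\ln(6|V|)/N_0}\le\eta/10$. By Fubini's theorem and Markov's inequality, with probability at least $0.9$,
$$
\mathbb E_y\max_{j,\,u\in V}|\tilde G_j(u,y)-G_j^\psi(u,y)|\le\eta .
$$

With probability at least $0.9$, we also have $\max_p|\lambda_p|\le10N_0$. The difference $g_p(u,y)-g_p(u,\hat y)=s(\theta_p,z_p)\cdot(y-\hat y)$ does not depend on $u$. It is a sum of independent centered terms with total variance at most $R^2\chi^2$. Hence
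$$
\mathbb E_y\max_{j,\,u\in V}|\tilde G_j(u,y)-\tilde G_j(u,\hat y)|\le10BN_0R\chi=\eta .
$$
Add the three errors and use Lemma 1. ∎

**Definition 1.** A finite set $\mathcal C\subset\mathcal X$ is *$\eta$-sufficient* if, for every $x\in\mathcal X$, some probability measure $\nu$ on $\mathcal C$ satisfies $\int J\,\mathsf d\nu\le J(x)+\eta$ and $\int F\,\mathsf d\nu\ge F(x)-\eta$.

**Theorem 4.** *Under Assumption 1, one can compute at most $C/\eta$ policies that form an $\eta$-sufficient set with probability at least $0.7$. This takes $n^C\Gamma$ simulations and $n^Ce^\Gamma$ operations.*

*Proof (Theorem 4).* Suppose that the events of Lemmas 3 and 5 hold. To the strategy $x^a$ of controller $a$ in a block policy, attach the vector in $\mathbb C^{2N_0}\cong\mathbb R^{4N_0}$ with entries
$$
\Phi_p^a:=\mathbb E_y\,e^{\mathrm i\lambda_pg_p^a(x^a,\hat y^a)},\qquad\Psi_p^a:=\mathbb E_y\{c^a(x^a)\,e^{\mathrm i\lambda_pg_p^a(x^a,\hat y^a)}\}.
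$$
We call it the *feature* of $x^a$. Its entries lie in the unit disc. The vectors $y^a$ are independent under the reference law, so
$$
\begin{aligned}
\tilde F&=\frac B{N_0}\sum_p\operatorname{Re}\Big\{B^{-\mathrm i\lambda_p}f_{0,p}\prod_a\Phi_p^a\Big\},\\
\tilde J&=\frac B{N_0}\sum_p\operatorname{Re}\Big\{B^{-\mathrm i\lambda_p}\Big(f_{1,p}\prod_a\Phi_p^a+\sum_a\Psi_p^a\prod_{a'\ne a}\Phi_p^{a'}\Big)\Big\}.
\end{aligned}\tag{11}
$$
Both expressions are linear in the feature of each controller. They change by at most $\eta$ if all entries move within the unit disc by at most $\iota:=\eta/(BA'(A'+1))$.

Call $x^a$ a *table strategy* if each $x_b^a$ depends only on $\hat y_{<b}^a$. For $a=0$, only constant strategies are allowed. Let $\mathcal P^a$ be the convex hull of the features of table strategies.

Every feature of controller $a$ lies in $\mathcal P^a$. Indeed, the blocks $y_b^a$ are independent, and each can be generated from $\hat y_b^a$ and an additional independent uniform variable. Fixing these uniform variables turns $x^a$ into a table strategy. Averaging over them recovers its feature.

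A real linear functional of the feature is the expectation of a terminal reward that depends on $(u^a,\hat y^a)$. We can maximize it over table strategies by backward induction on the tree of actions and rounded measurements. This tree has at most $e^\Gamma$ nodes. For $a=0$, we enumerate the constant strategies.

Take a grid of at most $e^\Gamma$ vectors that comes within $\iota/(3\sqrt{N_0})$ of every unit vector of $\mathbb R^{4N_0}$. For each grid vector, keep a table strategy that maximizes the corresponding functional. Call the resulting set $\mathcal T^a$. The diameter of $\mathcal P^a$ is below $3\sqrt{N_0}$. Hence, on unit vectors, the support functions of $\mathcal P^a$ and of the kept features differ by at most $\iota$. Every point of $\mathcal P^a$ is therefore within $\iota$ of the mean feature of some probability measure on $\mathcal T^a$.

Given $x\in\mathcal X$, take the block policy $x'$ of Lemma 4. Approximate the feature of each of its strategies by such a measure $\nu^a$, and let $\nu$ be the product of the $\nu^a$. By (11),
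$$
\int\tilde J\,\mathsf d\nu\le\tilde J(x')+\eta,\qquad\int\tilde F\,\mathsf d\nu\ge\tilde F(x')-\eta .
$$

The set $\prod_a\mathcal T^a$ has at most $e^\Gamma$ elements. Evaluate (11) on all of them. Divide $[-3\eta,1+3\eta]$ into intervals of length at most $\eta$. Among the policies whose $\tilde F$ falls in a given interval, keep one with least $\tilde J$. Let $\mathcal C$ be the set of kept policies, so that $|\mathcal C|\le C/\eta$.

Move each atom of $\nu$ to the policy kept for its interval. This does not increase $\int\tilde J\,\mathsf d\nu$, and it lowers $\int\tilde F\,\mathsf d\nu$ by at most $\eta$. Lemmas 4 and 5 now give
$$
\int J\,\mathsf d\nu\le J(x)+14\eta,\qquad\int F\,\mathsf d\nu\ge F(x)-9\eta .
$$
Run the construction with $\eta/14$ in place of $\eta$. Simulations were used only for $\hat Q$ and for the $N_0$ triples, so the stated counts hold. ∎

*Proof (Theorem 2).* Let $\eta=\sigma\varepsilon/10$. Let $\mathcal C_S$ consist of one arbitrary constant policy and the outputs of $\lceil\log_2(2/\beta)\rceil$ independent runs of Theorem 4. This set is $\eta$-sufficient with probability at least $1-\beta/2$.

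Draw $\mathcal D_N$ afresh. By causality, one closed-loop evaluation takes at most $T$ simulations. By Hoeffding's inequality, all $2S$ estimates $\hat J,\hat F$ are accurate to within $\eta$ with probability at least $1-\beta/2$. Suppose that both events hold.

Choose a feasible $\mu^*$ with cost at most $\bar{\mathcal J}_\alpha+\eta$. Mix it with $x^\circ$, giving $x^\circ$ the weight $3\eta/\sigma$. Since $0\le J\le2$, the mixture has safety probability at least $1-\alpha+3\eta$ and cost at most $\bar{\mathcal J}_\alpha+\eta+6\eta/\sigma$. Apply Definition 1 to each of its atoms. This gives a measure $\nu$ on $\mathcal C_S$ with
$$
\int F\,\mathsf d\nu\ge1-\alpha+2\eta,\qquad\int J\,\mathsf d\nu\le\bar{\mathcal J}_\alpha+2\eta+6\eta/\sigma .
$$
Thus $\nu$ is feasible for (2). Every optimal solution $\tilde\mu$ of (2) then satisfies $\int F\,\mathsf d\tilde\mu\ge1-\alpha$ and
$$
\int J\,\mathsf d\tilde\mu\le\int\hat J\,\mathsf d\nu+\eta\le\bar{\mathcal J}_\alpha+4\eta+6\eta/\sigma\le\bar{\mathcal J}_\alpha+\varepsilon .
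$$
A vertex of the feasible set of (2) has at most two nonzero weights. So (2) is solved by checking all pairs of candidates. ∎

### 3.3 Proof of Theorem 3

*Proof (Theorem 3).* In all instances, $h\equiv0$ and $c\equiv0$. In parts (a) and (c), also $s\equiv0$.

(a) Let $A=T=1$, $k=\lfloor R^2/4\rfloor$ and $U=[-2,2]^k$. Hide a uniform vector $o\in\{\pm1\}^k$. Set $\ell=0$ if $\operatorname{sign}z$ agrees with $o$ in at least $3k/4$ coordinates, and $\ell=1$ otherwise. By Markov's inequality, the input $2o$ has cost below $0.1$. By Hoeffding's inequality, a fixed $z$ gives $\ell=0$ with probability at most $e^{-k/8}$ over $o$.

Run an algorithm limited to $m$ simulations against $\ell\equiv1$. The true run differs from this one with probability at most $me^{-k/8}$. The output of this run is independent of $o$, so it has true cost at most $1/2$ with probability at most $2e^{-k/8}$. Success therefore requires $(m+2)e^{-k/8}\ge2/3$.

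(b) We embed the standard clause–variable game. The PCP theorem [2] gives a constant $\gamma>0$ and a polynomial-time map from 3-SAT formulas on $k$ variables to 3-SAT formulas with at most $m\le k^C$ clauses and variables. Satisfiable formulas remain satisfiable. For the others, every assignment violates at least a fraction $\gamma$ of the new clauses. Put $\varepsilon_0=\gamma/30$.

Let $\theta$ be a uniform clause together with a uniform variable in it. At time 1, both inputs are zero. Sensor 1 emits the coordinate vector of the clause, and sensor 2 that of the variable, each multiplied by $2\sqrt{\ln(m/\varepsilon_0)}$. The largest coordinate of each measurement identifies the correct index with probability at least $1-\varepsilon_0$.

At time 2, the sensors emit zero, $U_2^1=[-q,q]^3$ and $U_2^2=[-q,q]$. The constant $q$ is chosen so that a standard Gaussian variable exceeds it with probability at most $\varepsilon_0$. Set $\ell=0$ if the signs of $z_2^1$ satisfy the clause and agree with the sign of $z_2^2$ on the chosen variable. Set $\ell=1$ otherwise.

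A satisfying assignment gives a policy with $J\le6\varepsilon_0$. In the unsatisfiable case, fix any policy and any values of $w,v$. The answers of controller 2 define an assignment, and the answer of controller 1 depends only on the clause. For each violated clause, at least one of its variables gives $\ell=1$. Hence $J\ge\gamma/3=10\varepsilon_0$ for every policy.

A constant number of closed-loop runs of an $\varepsilon_0$-solution distinguishes the two cases. Here $n\le k^C$ and $R^2\le C\ln k$. For small $c_1$, the assumed running time is $2^{o(k)}$, which contradicts ETH.

(c) Take a graph with $k$ vertices and $m$ edges, and let $U=[-k^{-1/2},k^{-1/2}]^k$. Let $\ell$ be the fraction of edges $ij$ with $\operatorname{sign}z_i=\operatorname{sign}z_j$. The means $q_i=\mathbb E\operatorname{sign}(u_i+w_i)$ range independently over an interval $[-q,q]$ with $q\ge1/(2\sqrt k)$. Since $J=\frac12+\frac1{2m}\sum_{ij}q_iq_j$ is multilinear,
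$$
\bar{\mathcal J}_\alpha=\frac12+\frac{q^2}{2m}\,(m-2\,\mathrm{MaxCut}).
$$
Take $\varepsilon=1/(40km)$, and estimate the cost of an $\varepsilon$-solution to within $\varepsilon$ by polynomially many runs. This determines the maximum cut. Since 3-SAT reduces to maximum cut in polynomial time, a small enough $c_1$ again contradicts ETH. ∎

## 4 Examples

The following examples are analytical. They show how the assumptions are checked.

### 4.1 Partially Observed Diffusions

Consider the Euler scheme with step $\Delta$ on a time interval of length $H=T\Delta$:
$$
\begin{aligned}
X_t&=X_{t-1}+\big(b_0(X_{t-1})+b_1(X_{t-1})\tilde u_t\big)\Delta+\sqrt\Delta\,\Sigma(X_{t-1})^{1/2}\tilde w_t,\\
Y_t&=\phi(X_t)\Delta+\sqrt\Delta\,v_t .
\end{aligned}
$$
The coefficients are measurable, and $\tilde w_t$ is standard Gaussian. The coordinates of $\tilde u_t$ and $Y_t$ are divided among the controllers, each of which has a compact convex input set. Suppose that $|\tilde u_t|\le\bar u$, $|\phi|\le\bar\phi$, and $\sigma_0^2b_1b_1^\top\preceq\Sigma$ for some $\sigma_0>0$. Let the costs be as in Assumption 1, with control cost at most $1/T$ per step.

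Without changing the law of the process, replace $\Sigma^{1/2}\tilde w_t$ by
$$
\sigma_0b_1w_t+(\Sigma-\sigma_0^2b_1b_1^\top)^{1/2}w_t',
$$
with independent standard Gaussian $w_t,w_t'$. Put $X_0$ and $w'$ into $\theta$. Then (1) holds with $u_t=\sqrt\Delta\,\tilde u_t/\sigma_0$, $y_t=Y_t/\sqrt\Delta$ and $s_t=\sqrt\Delta\,\phi(X_t)$. We may take
$$
R^2=1+H\max\{\bar u^2/\sigma_0^2,\ \bar\phi^2\}.
$$
This number depends on neither the step size nor the dimensions. By Theorem 1, using the measurements only at $K$ equally spaced times loses at most $CRe^{4R^2}K^{-1/2}$. This holds for arbitrary measurable path constraints.

### 4.2 Quadrotor System Control

The quadrotor in [20] has a positive definite disturbance covariance, a mass bounded away from zero, and a box of admissible inputs. The same splitting of the noise applies, with the mass and the drag coefficient included in $\theta$. After the state cost is capped and both costs are rescaled, Assumption 1 holds. The obstacles may be any measurable sets, and bounded sensors with Gaussian noise may be added for feedback. At the parameter values of [20], however, $R$ is large, and the bound of Theorem 2 does not give a practical method.

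## 5 Conclusions

With Gaussian actuator and sensor noise, a small set of good candidates for $P_\alpha$ can be found for any measurable plant, including under decentralized output feedback. The work is polynomial in the size of the problem once the signal-to-noise ratio, the accuracy and the feasibility margin are fixed. The result concerns complexity: its constants are large, and $R$ grows with the physical duration and the total signal strength. The following questions remain open.

- For a single controller, we do not know whether the dependence on $R$ can be made singly exponential. Theorem 3(b) needs two controllers.
- The factorization (11) uses independent noise in the sensors of different controllers. Theorem 2 does not cover exactly shared measurements or noise without a Gaussian component.
- Theorem 2 counts real operations and convex subproblems. We have not analyzed rounding errors.

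## References

1. Alon, N., Lee, T., Shraibman, A., Vempala, S.: The approximate rank of a matrix and its algorithmic applications. Proc. STOC (2013)
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM 45(3), 501–555 (1998)
3. Bernstein, D.S., Givan, R., Immerman, N., Zilberstein, S.: The complexity of decentralized control of Markov decision processes. Mathematics of Operations Research 27(4), 819–840 (2002)
4. Constantine, P.G., Dow, E., Wang, Q.: Active subspace methods in theory and practice: applications to kriging surfaces. SIAM Journal on Scientific Computing 36(4), A1500–A1524 (2014)
5. Demirci, Y.E., Pradhan, S., Yüksel, S.: Near optimal finite model POMDP approximation of controlled diffusion with partial information. arXiv:2610.28377 (2026)
6. Diakonikolas, I., Kane, D.M., Kontonis, V., Tzamos, C., Zarifis, N.: Agnostically learning multi-index models with queries. arXiv:2312.16616 (2023)
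7. Dobson, O., Jog, V., Shiu, C.H.M.: Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778 (2026)
8. Golowich, N., Moitra, A., Rohatgi, D.: Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735 (2022)
9. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences 62(2), 367–375 (2001)
10. Kappen, H.J.: Linear theory for control of nonlinear stochastic systems. Physical Review Letters 95, 200201 (2005)
11. Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning 49, 193–208 (2002)
12. Ono, M., El Chamie, M., Pavone, M., Açıkmeşe, B.: Mixed strategy for constrained stochastic optimal control. arXiv:1607.01478 (2016)
13. Papadimitriou, C.H., Tsitsiklis, J.N.: Intractable problems in control theory. SIAM Journal on Control and Optimization 24(4), 639–654 (1986)
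14. Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of Markov decision processes. Mathematics of Operations Research 12(3), 441–450 (1987)
15. Pradhan, S., Yüksel, S.: Controlled diffusions under full, partial and decentralized information: existence of optimal policies and discrete-time approximations. arXiv:2311.03254 (2023)
16. Rahimi, A., Recht, B.: Random features for large-scale kernel machines. Advances in Neural Information Processing Systems 20 (2007)
17. Rust, J.: Using randomization to break the curse of dimensionality. Econometrica 65(3), 487–516 (1997)
18. Saldi, N., Yüksel, S., Linder, T.: Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control. IEEE Transactions on Automatic Control 62(5), 2360–2373 (2017)
19. Schmid, N., Miller, J., Zeller, T., Fochesato, M., Sutter, T., Lygeros, J.: Joint chance constrained safe-optimal control. arXiv:2606.30829 (2026)
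20. Shen, X., Ito, S.: Approximate methods for solving chance constrained linear programs in probability measure space. arXiv:2207.09651 (2022)
21. Witsenhausen, H.S.: Equivalent stochastic control problems. Mathematics of Control, Signals and Systems 1, 3–11 (1988)
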